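\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\hK}{\widehat K}
\newcommand{\hP}{\widehat P}

\begin{document}

\title{Spectral dimensionality reduction without a hidden Markov model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral methods write the probability of a sequence as a product of small
matrices. Their standard guarantees assume an $m$ state hidden Markov model
(HMM) and deteriorate as the $m$th singular value shrinks. We give a guarantee
for distributions of arbitrary rank which improves as the singular values
shrink. Suppose that the likelihood ratio between past and future is bounded by
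a constant, and that their canonical correlations decay like $j^{-\alpha}$ for
some $\alpha>1/2$. Then sequences of length $t$ have a linear spectral model
with L1 error $\epsilon$ and dimension $\poly(t/\epsilon)$, whatever the
vocabulary. Given the projections, we estimate this model in polynomial time,
with a sample size that involves neither the vocabulary nor a smallest singular
value. Under the same assumptions, ordinary truncation of the SVD can need
dimension $\exp(\Omega(t))$, and an HMM can need $\exp(t^{\Omega(1)})$ states.
\end{abstract}

\section{Introduction}

Hsu, Kakade and Zhang \cite{hsu} estimate an HMM from its low order moments.
Foster, Rodu and Ungar \cite{fru} showed that the whole computation can be done
in the dimension $m$ of the hidden state. They project each word to a vector
$y$, estimate a covariance matrix $\Sigma$ and a third moment tensor $K$, and
multiply the matrices $K(y)\Sigma^{-1}$ along the sequence. Both analyses
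assume rank exactly $m$, and both pay a power of $1/\sigma_m$, where $\sigma_m$
is the smallest singular value retained.

Foster et al.\ also measured $\sigma_m$ on web text and found that it falls
roughly like $m^{-3.2}$. This makes their sample complexity very large. It also
suggests that no $m$ is the true rank. In most uses of the SVD a quickly
decaying spectrum is welcome, since it means that little is discarded. Is the
same true for sequences?

The difficulty is that a sequence model truncates at every position, and each
truncation can magnify the errors of the others. We show that this can ruin the
usual estimator even when all moments are known. We then show how to prevent it
when the dependence between past and future is bounded. The tensor $K$ is kept,
and $\Sigma^{-1}$ is replaced by matrices fitted by weighted regression on
blocks of doubling length.

\subsection{Set-up and notation}

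Let $P$ be any distribution on sequences $x=(x_1,\ldots,x_t)$, $t\ge2$, over a
vocabulary of size $v$. For a string $z$ on a specified interval, $P(z)$ is its
marginal probability. Cut $s$ separates the past $u=x_{1:s}$ from the future
$w=x_{s+1:t}$. Ignoring pasts and futures of probability zero, define the
likelihood ratio at this cut and its SVD:
\begin{equation}\label{eq:cca}
\lambda_s(u,w)\equiv\frac{P(uw)}{P(u)P(w)}
=\sum_{j\ge1}\sigma_{s,j}\,\phi^*_{s,j}(u)\,\psi^*_{s,j}(w).
\end{equation}
The $\phi^*_{s,j}$ and $\psi^*_{s,j}$ are orthonormal under the laws of the past
and the future, and $\phi^*_{s,1}=\psi^*_{s,1}=1$. They are the canonical
variates, and $1=\sigma_{s,1}\ge\sigma_{s,2}\ge\cdots$ are the canonical
correlations.

For a matrix valued function $F$ and a probability distribution $\mu$, put
\[
\|F\|_\mu^2\equiv\sum_z\|F(z)\|_F^2/\mu(z).
\]
We use three elementary facts. First, $\sum_z\|F(z)\|_F\le\|F\|_\mu$. Second,
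$\mu\ge\nu/2$ implies $\|F\|_\mu\le\sqrt2\,\|F\|_\nu$. Third (Bessel's
inequality), if $E[\Phi\Phi^\top]\preceq\kappa\,\Id$ then
$\|E[h\Phi]\|^2\le\kappa E[h^2]$ for every scalar $h$.

\subsection{The reduced dimension model}

As in \cite{fru}, the projections are given. At each cut $0<s<t$ we have features
$\phi_s(u),\psi_s(w)\in\mathbb R^m$, each with first coordinate $1$. Set
$\phi_0=\psi_t=e_1$. At each position we have a reference distribution $p_s$ on
words and an embedding $y_s(x)$ with at most $d$ coordinates, orthonormal under
$p_s$. We require $p_s(x)>0$ whenever $x$ can occur at position $s$, and we
delete the words with $p_s(x)=0$ at that position. Let
$D\equiv\max\{1,\max_sE\|y_s(x_s)\|^2\}$.

For an interval $I=(a,b]$ define the $m\times m$ matrices
\[
K_I(z)\equiv E\big[\phi_a(x_{1:a})\,1\{x_I=z\}\,\psi_b(x_{b+1:t})^\top\big],
\]
so that $[K_I(z)]_{11}=P(z)$. Write $K_s$ when $I=\{s\}$. Our model is
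\begin{equation}\label{eq:model}
\hP(x)=e_1^\top\hK_1(x_1)\,M_1\,\hK_2(x_2)\,M_2\cdots M_{t-1}\,\hK_t(x_t)\,e_1,
\qquad
\hK_s(x)=p_s(x)\sum_ky_{s,k}(x)\,\hK_{s,k},
\end{equation}
where $\hK_{s,k}$ estimates the third moment
$E[\phi_{s-1}\,y_{s,k}(x_s)\,\psi_s^\top]$. The classical choice of $M_s$ is
$\Sigma_s^{-1}$, with $\Sigma_s=E[\phi_s\psi_s^\top]$. Our matrices depend on
the position. A counter removes this dependence at the cost of a factor $t+1$ in
dimension.

\subsection{Comparison to Foster et al.}

Our result differs from that of \cite{fru} in three respects.
\begin{enumerate}
\item There need be no hidden state and no bound on the rank. The dimension $m$
is chosen by the user.
\item The error is governed by the singular values that are discarded. No lower
bound is needed on the retained singular values or on any entry of the moments.
\item We bound the L1 error. This gives relative accuracy on most sequences, and
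we do not claim it on all of them.
\end{enumerate}
In exchange, we assume a bound on $\lambda_s$, and our estimator uses whole
sequences instead of trigrams.

\section{Theorems}

\begin{definition}
Let $B\equiv\max_{s,u,w}\lambda_s(u,w)$ and
$\tau_m\equiv\max_s\big(\sum_{j>m}\sigma_{s,j}^2\big)^{1/2}$.
\end{definition}

Summing out the other words gives, for adjacent blocks,
\begin{equation}\label{eq:B}
P(zz')\le B\,P(z)P(z'),\qquad P(uzw)\le B^2P(u)P(z)P(w).
\end{equation}

\begin{definition}\label{def:suff}
Let $\kappa\ge1$. The features are \emph{$(\kappa,\tau)$-sufficient} if the
following hold.
\begin{enumerate}
\item At each cut there are maps $f_s(u),g_s(w)\in\mathbb R^m$ such that each of
$\phi_s,\psi_s,f_s,g_s$ has second moment matrix $\preceq\kappa\,\Id$, and both
\[
\lambda_s(u,w)-E[\psi_s\mid u]^\top g_s(w)
\qquad\text{and}\qquad
\lambda_s(u,w)-f_s(u)^\top E[\phi_s\mid w]
\]
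have $L^2$ norm at most $\tau$ under $P(u)P(w)$.
\item Each $K_s$ is within $\tau$, in $\|\cdot\|_{p_s}$, of $p_s(x)$ times a
linear function of $y_s(x)$.
\end{enumerate}
\end{definition}

The maps $f_s$ and $g_s$ appear only in the analysis. The features themselves
may depend on just a few words near the cut. For the HMMs of \cite{fru}, the
constant together with the projected adjacent words satisfies the first
condition with $\tau=0$ and some finite $\kappa$. The second condition is an
approximate form of their requirement that the embedding span the emission
distributions.

\begin{theorem}\label{thm:main}
Suppose we are given $(\kappa,\tau)$-sufficient features and the values of
$\kappa$ and $B$, or upper bounds on them. Put
\[
\Theta\equiv3\,(10\kappa B)^{2\lceil\log_2t\rceil}
\le3\,(2t)^{2\log_2(10\kappa B)}.
\]
Let $\epsilon,\delta\in(0,1)$ with $\Theta\tau+\epsilon\le1$. From
$N=\poly(m,D,\Theta,1/\epsilon)\log(2d/\delta)$ independent sequences, and with
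$\poly(N,v,d)$ arithmetic operations and feature evaluations, one can compute a
model (\ref{eq:model}) such that with probability at least $1-\delta$,
\[
\sum_x|\hP(x)-P(x)|\le\Theta\,\tau+\epsilon.
\]
\end{theorem}

The essential point is that $\Theta$ does not depend on $m$. Any polynomial
decay of $\tau$ with $m$ can therefore overcome it. We record two consequences
before giving the proof.

\begin{corollary}\label{cor:power}
Fix $B$, $C$ and $\alpha>1/2$, and suppose $\sigma_{s,j}\le Cj^{-\alpha}$ at
every cut. Then $P$ is within $\epsilon$ in L1 of a model (\ref{eq:model}) with
\[
m=O\Big(\big(t^{2\log_2(10B)}/\epsilon\big)^{2/(2\alpha-1)}\Big),
\qquad d\le m^2 .
\]
Given the corresponding features, $\poly(t/\epsilon)\log(2/\delta)$ sequences
suffice to estimate it. Neither bound involves $v$.
\end{corollary}

{\bf Proof of Corollary \ref{cor:power}:}
Let $\phi_s=f_s$ and $\psi_s=g_s$ be the first $m$ canonical variates, padded
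with zeros if necessary. Since
$E[\psi^*_{s,j}\mid u]=\sigma_{s,j}\phi^*_{s,j}(u)$, and symmetrically, both
residuals in Definition \ref{def:suff} equal the tail of (\ref{eq:cca}). Let
$p_s$ be the law of $x_s$, and let $y_s$ be an orthonormal basis for the span of
the $m^2$ entries of $K_s/p_s$. These features are $(1,\tau_m)$-sufficient, with
$d,D\le m^2$. Also $\tau_m\le Cm^{1/2-\alpha}/\sqrt{2\alpha-1}$. Choose $m$ so
that $\Theta\tau_m\le\epsilon/2$ and apply the theorem with $\epsilon/2$.
\hfill$\Box$

\begin{corollary}\label{cor:kl}
If $\|\hP-P\|_1\le\epsilon<1$, then $|\hP(x)/P(x)-1|\le\sqrt\epsilon$ outside a
set of probability at most $\sqrt\epsilon$. From $\hP$ and the laws of the single
words one obtains a probability distribution $Q$ with
\[
KL(P\,\|\,Q)\le3\epsilon\,\big(1+t\log B+\log(1/\epsilon)\big).
\]
If a stationary process satisfies the hypotheses of Corollary \ref{cor:power} at
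every length with the same constants, then dimension $m$ suffices for excess log
loss $O(m^{-c})$ per word on arbitrarily long texts, where $c=c(\alpha,B)>0$.
\end{corollary}

{\bf Proof of Corollary \ref{cor:kl}:}
The first claim is Markov's inequality. The distribution $|\hP|/\|\hP\|_1$ is
within $2\epsilon$ of $P$, and Lemma \ref{lem:sample} below computes a
distribution $q$ within a further $\epsilon$. Put
$Q=(1-\epsilon)q+\epsilon\prod_sP(x_s)$. Then $\|Q-P\|_1\le5\epsilon$ and
$P/Q\le B^t/\epsilon$. Where $P>Q$ we have
$P\log(P/Q)\le(P-Q)(1+\log(P/Q))$, and summing gives the second claim.

For the last claim take $\epsilon=1/t$, so that $KL(P\|Q)=O(1)$ and
$m=t^{O(1)}$. On $kt$ words use $k$ independent copies of $Q$. By (\ref{eq:B})
the divergence is at most $k(\log B+KL(P\|Q))$, which is $O(1/t)$ per word.
\hfill$\Box$

\medskip
The estimator chooses its regression weights from its own earlier output. This
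requires the following application of $\ell_1$ row sampling, proved in the
appendix.

\begin{lemma}\label{lem:sample}
Let $F(z)=a^\top C_1(z_1)\cdots C_n(z_n)b$ be a nonzero function given by
$m\times m$ matrices. In time $\poly(n,m,v,1/\omega,\log(1/\delta))$ one can
construct a distribution $q$ which can be sampled and evaluated in the same
time, and which with probability $1-\delta$ is within a factor $e^{\pm\omega}$
of $|F|/\|F\|_1$ at every $z$.
\end{lemma}

{\bf The estimator.}
Set $\eta=\epsilon/\Theta$ and $\gamma=\eta^2/m$. Halve $(0,t]$ repeatedly, to
get a binary tree of intervals of height $\lceil\log_2t\rceil$. Work upward,
with a fresh batch of sequences at each height. Each interval $I$ receives an
estimate $\hK_I$ and a distribution $\mu_I$.
\begin{enumerate}
\item If $I=\{s\}$, form $\hK_s$ as in (\ref{eq:model}) and put $\nu_I=p_s$.
\item If $I$ has halves $L=(a,c]$ and $R=(c,b]$, put $Z_L=\hK_L/\mu_L$ and
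$Z_R=\hK_R/\mu_R$. Estimate
\[
\Gamma_L=E_{\mu_L}[Z_L^\top Z_L],\qquad
\Gamma_R=E_{\mu_R}[Z_RZ_R^\top],\qquad
H=E_P\big[Z_L(x_L)^\top\phi_a\,\psi_b^\top Z_R(x_R)^\top\big],
\]
the first two by simulation and the third from the data. Set
\begin{equation}\label{eq:M}
M_c=(\widehat\Gamma_L+\gamma\Id)^{-1}\widehat H\,(\widehat\Gamma_R+\gamma\Id)^{-1},
\quad
\hK_I(zz')=\hK_L(z)M_c\hK_R(z'),
\quad
\nu_I=\mu_L\otimes\mu_R .
\end{equation}
\item In either case, apply Lemma \ref{lem:sample} with $\omega=1/2$ to each entry
$[\hK_I]_{ij}$, to get distributions $q_{ij}$. For a zero entry take
$q_{ij}=\nu_I$. Set
\begin{equation}\label{eq:mu}
\mu_I=\frac12\,\nu_I+\frac14\,q_{11}+\frac1{4m^2}\sum_{i,j}q_{ij}.
\end{equation}
\end{enumerate}
The output is $\hP=[\hK_{(0,t]}]_{11}$, which has the form (\ref{eq:model}).

The first term of (\ref{eq:mu}) keeps the errors already made small in the new
norm. The second makes $\mu_I$ dominate a constant multiple of the true law of
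the block, except where the estimate is poor. The third keeps the estimated
averages well behaved. The next lemma shows that a merge then multiplies the
error by a factor independent of $m$.

\begin{lemma}\label{lem:merge}
Suppose that for $J=L,R$,
\[
\|K_J-\hK_J\|_{\mu_J}\le\Delta\le1
\qquad\text{and}\qquad
\mu_J\ge\big|[\hK_J]_{11}\big|/16 .
\]
Let $M^*$ be the matrix in (\ref{eq:M}) computed from the exact
$\Gamma_L,\Gamma_R,H$. Then
\[
\|K_I-\hK_LM^*\hK_R\|_{\mu_L\otimes\mu_R}
\le68\kappa^2B^2(\Delta+\tau)+6\kappa B\eta .
\]
\end{lemma}

{\bf Proof of Lemma \ref{lem:merge}:}
For any interval $J$, apply Bessel's inequality to $\phi\otimes\psi$ under the
product of the laws of the words before and after $J$. With (\ref{eq:B}) this
gives
\begin{equation}\label{eq:Kbound}
\|K_J(z)\|_F^2\le\kappa^2\sum_{u,w}\frac{P(uzw)^2}{P(u)P(w)}
\le\kappa^2B^2P(z)^2 .
\end{equation}
Let $z$ and $z'$ range over strings on $L$ and $R$, and define
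\[
\mathbf K_{(z,i),(z',j)}=\frac{[K_I(zz')]_{ij}}{\sqrt{\mu_L(z)\mu_R(z')}},\qquad
X_{(z,i),k}=\frac{[\hK_L(z)]_{ik}}{\sqrt{\mu_L(z)}},\qquad
Y_{k,(z',j)}=\frac{[\hK_R(z')]_{kj}}{\sqrt{\mu_R(z')}} .
\]
Then $\Gamma_L=X^\top X$, $\Gamma_R=YY^\top$ and $H=X^\top\mathbf KY^\top$. We
must bound $\|\mathbf K-XM^*Y\|_F$.

\emph{Step 1: strings whose weight is too small.}
Call a string on $J\in\{L,R\}$ \emph{good} if $P(z)\le32\mu_J(z)$. For a bad
string, $|[\hK_J(z)]_{11}|\le16\mu_J(z)<P(z)/2$, so the $(1,1)$ entry is in
error by at least $P(z)/2$. Hence
\begin{equation}\label{eq:bad}
\sum_{z\text{ bad}}\frac{P(z)^2}{\mu_J(z)}\le4\Delta^2,
\qquad
\sum_z\frac{P(z)^2}{\mu_J(z)}\le36 .
\end{equation}
Let $\mathbf K^\circ$ be $\mathbf K$ with its bad rows and columns set to zero.
Let $X^\circ$ be defined like $X$, but with the true $K_L$ and with bad rows set
to zero. By (\ref{eq:B}), (\ref{eq:Kbound}) and (\ref{eq:bad}),
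\begin{equation}\label{eq:circ}
\|\mathbf K-\mathbf K^\circ\|_F\le\kappa B^2\sqrt{2\cdot36\cdot4\Delta^2}
\le17\kappa B^2\Delta,
\qquad
\|X-X^\circ\|_F\le\Delta+2\kappa B\Delta\le3\kappa B\Delta .
\end{equation}

\emph{Step 2: two bounded operators.}
For a function $h$ of $x_{c+1:t}$, define
\[
(S_Rh)(z',j)=\frac{1\{z'\text{ good}\}}{\sqrt{\mu_R(z')}}\;
E\big[h\,1\{x_R=z'\}\,\psi_{b,j}\big].
\]
With $w$ ranging over the words after $b$, Bessel's inequality and (\ref{eq:B})
give
\[
\big\|E[h\,1\{x_R=z'\}\psi_b]\big\|^2
\le\kappa\sum_w\frac{h(z'w)^2P(z'w)^2}{P(w)}
\le\kappa B\,P(z')\sum_wh(z'w)^2P(z'w).
\]
So $S_R$ has norm at most $\sqrt{32\kappa B}$ from $L^2(P)$ to $\ell_2$. Define
$S_L$ on functions of $x_{1:c}$ in the mirror image way, using $\phi_a$. It
obeys the same bound.

\emph{Step 3: the columns of $\mathbf K$ are close to the span of $X$.}
Let $T$ be the matrix whose $k$th row is $S_Rg_{c,k}$. Since
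$E[g_cg_c^\top]\preceq\kappa\,\Id$, its operator norm is at most
$\kappa\sqrt{32B}$. From the definitions and the tower property,
\[
(S_L\otimes S_R)\,\lambda_c=\mathbf K^\circ,\qquad
(S_L\otimes S_R)\big(E[\psi_c\mid u]^\top g_c(w)\big)=X^\circ T .
\]
Sufficiency therefore gives
$\|\mathbf K^\circ-X^\circ T\|_F\le32\kappa B\tau$. Combining this with
(\ref{eq:circ}),
\[
\|\mathbf K-XT\|_F
\le17\kappa B^2\Delta+32\kappa B\tau+3\kappa B\Delta\cdot\kappa\sqrt{32B}
\le34\kappa^2B^2(\Delta+\tau).
\]
Exchanging left and right, and using $f_c$, gives a matrix $T'$ with the same
operator norm bound and with
$\|\mathbf K-T'Y\|_F\le34\kappa^2B^2(\Delta+\tau)$.

\emph{Step 4: the regression.}
Put $\Pi_X=X(\Gamma_L+\gamma\Id)^{-1}X^\top$ and
$\Pi_Y=Y^\top(\Gamma_R+\gamma\Id)^{-1}Y$. Both are symmetric with spectrum in
$[0,1]$, and $XM^*Y=\Pi_X\mathbf K\Pi_Y$. Thus
\[
\|\mathbf K-XM^*Y\|_F
\le\|(\Id-\Pi_X)\mathbf K\|_F+\|\mathbf K(\Id-\Pi_Y)\|_F .
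\]
The matrix $(\Id-\Pi_X)X$ has at most $m$ nonzero singular values, each of the
form $\gamma\sigma/(\sigma^2+\gamma)\le\sqrt\gamma/2$. Its Frobenius norm is
therefore at most $\eta/2$, and
\[
\|(\Id-\Pi_X)\mathbf K\|_F\le\|\mathbf K-XT\|_F+\tfrac12\eta\,\kappa\sqrt{32B}
\le34\kappa^2B^2(\Delta+\tau)+3\kappa B\eta .
\]
The other term is bounded in the same way.
\hfill$\Box$

\medskip
The sampling errors are handled by the next lemma, also proved in the appendix.

\begin{lemma}\label{lem:est}
Batches of size $\poly(m,D,\kappa,B,1/\eta)\log(2d/\delta')$ suffice for each of
the following to hold with probability $1-\delta'$. At a leaf,
$\|K_s-\hK_s\|_{p_s}\le\tau+\eta$. At a merge whose halves have error at most
$1$, and whose calls to Lemma \ref{lem:sample} succeeded,
$\|\hK_L(M_c-M^*)\hK_R\|_{\mu_L\otimes\mu_R}\le\eta$.
\end{lemma}

{\bf Proof of Theorem \ref{thm:main}:}
Divide $\delta$ among the $O(tm^2)$ randomized steps, and suppose that none of
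them fails. Let $\Delta_h$ be the largest value of $\|K_I-\hK_I\|_{\mu_I}$ over
intervals of height at most $h$. We claim that
\[
\Delta_h+\tau+\eta\le3\,(10\kappa B)^{2h}(\tau+\eta).
\]
The right side never exceeds $\Theta\tau+\epsilon\le1$. At a leaf
$\mu_I\ge p_s/2$, so $\Delta_0\le\sqrt2(\tau+\eta)$ and the claim holds.

Assume it holds at height $h$. For $J$ of height at most $h$ we have
$\|[\hK_J]_{11}\|_1\le1+\Delta_h\le2$. So $q_{11}\ge|[\hK_J]_{11}|/4$ and
$\mu_J\ge|[\hK_J]_{11}|/16$. Lemmas \ref{lem:merge} and \ref{lem:est} apply.
Since $\mu_I\ge\frac12\mu_L\otimes\mu_R$, they give
\[
\Delta_{h+1}\le\sqrt2\cdot68\,\kappa^2B^2(\Delta_h+\tau+\eta)
\le97\kappa^2B^2(\Delta_h+\tau+\eta),
\]
which proves the claim at height $h+1$. At the root, $\|\hP-P\|_1$ is at most
the weighted error, hence at most $\Theta(\tau+\eta)=\Theta\tau+\epsilon$.

Each $\hK_I$ is stored as a product of matrices. By (\ref{eq:mu}), $\mu_I$ can be
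sampled or evaluated with $O(|I|m^2)$ uses of the distributions from Lemma
\ref{lem:sample}. So the running time is polynomial.
\hfill$\Box$

\section{Discussion: effect of $B$ and of the choice of model}

\subsection{Moments instead of a uniform bound}

A uniform bound on $\lambda_s$ is sensitive to rare phrases. For the existence
of a small model, a moment bound is enough. It concerns the likelihood ratio of
\cite[Section 3.1]{fru}, with blocks in place of words.

\begin{theorem}\label{thm:moment}
Let $r>1$ and $B_r\ge1$. Suppose that for every partition of $(0,t]$ into
intervals $J_1,\ldots,J_k$,
\[
E_P\bigg[\bigg(\frac{P(x)}{P(x_{J_1})\cdots P(x_{J_k})}\bigg)^{r}\,\bigg]
\le B_r^{\,rk}.
\]
Then there is a product $\hP(x)=a^\top C_1(x_1)\cdots C_t(x_t)b$ of
$m\times m$ matrices with
\[
\|\hP-P\|_1\le2B_r\,(3B_r)^{\lceil\log_2t\rceil}\;\tau_m^{(r-1)/(r+1)} .
\]
\end{theorem}

{\bf Proof:}
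Call the rank of a function of $x$, viewed as a matrix indexed by $x_{1:s}$ and
$x_{s+1:t}$, its rank at cut $s$. A function of rank at most $m$ at every cut is
a product of the required form \cite{oseledets}. So we may assume $\tau_m>0$.

Use the same tree, and let $P_I$ be the law of $x_I$. Put $\mu_I=P_I$ at a leaf
and $\mu_I=\frac12(P_I+\mu_L\otimes\mu_R)$ otherwise. Let $I$ be an internal node
of depth $h$ with middle cut $c$. Its two halves, with the siblings of $I$ and of
its ancestors, partition $(0,t]$ into $k=h+2$ intervals. Let $\rho_I$ be the
product of their $\mu$'s. It is a product across cut $c$, and
$\rho_I\ge\rho_J/2$ for each internal child $J$. Let $\theta_I$ be the distance
in $\|\cdot\|_{\rho_I}$ from $P$ to the functions of rank at most $m$ at $c$.

We build $A_I$, a function of the whole sequence with rank at most $m$ at each
cut inside $I$. At a leaf, $A_I=P$. Otherwise view all functions as matrices at
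cut $c$, with the inner product given by $\rho_I$. Let $\Pi$ project on the
column space of $A_L$, and $\Pi'$ on the top $m$ left singular vectors of $P$.
Set $A_I=\Pi\Pi'A_R$. Its rank at $c$ is at most $m$. Left multiplication does
not increase ranks at later cuts. Its columns are combinations of those of
$A_L$, so at earlier cuts its rank is at most that of $A_L$. Now
\[
P-A_I=(\Id-\Pi)P+\Pi\big[(\Id-\Pi')P+\Pi'(P-A_R)\big],
\]
so two uses of Pythagoras give
$\|P-A_I\|_{\rho_I}^2\le\|P-A_L\|_{\rho_I}^2+\theta_I^2+\|P-A_R\|_{\rho_I}^2$.
With $\hP=A_{(0,t]}$ it follows that
\begin{equation}\label{eq:tree}
\|\hP-P\|_1^2\le\sum_I2^{\mathrm{depth}(I)}\,\theta_I^2 .
\end{equation}

To bound $\theta_I$, let $\nu(u)\nu(w)$ be the product of the true laws of the
$k$ intervals, so that $\rho_I\ge2^{-k}\nu$. Put
$V=B_r^k\tau_m^{-2/(r+1)}$. Truncate (\ref{eq:cca}) after $m$ terms, multiply by
$P(u)P(w)$, and set to zero the rows with $P(u)>V\nu(u)$ and the columns with
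$P(w)>V\nu(w)$. The entries that remain contribute at most $V^2\tau_m^2$ to the
squared error in $\|\cdot\|_\nu$. By Jensen's inequality the moment bound passes
to $P(u)/\nu(u)$ and $P(w)/\nu(w)$. So the entries removed have probability at
most $2\tau_m^{2r/(r+1)}$. By H\"older's inequality they contribute at most
$2B_r^k\tau_m^{2(r-1)/(r+1)}$. Hence
$\theta_I^2\le3\cdot2^kB_r^{2k}\tau_m^{2(r-1)/(r+1)}$. There are at most $2^h$
nodes of depth $h$, so (\ref{eq:tree}) is at most
$2B_r^2(8B_r^2)^{\lceil\log_2t\rceil}\tau_m^{2(r-1)/(r+1)}$.
\hfill$\Box$

\medskip
Inequality (\ref{eq:tree}) used no hypothesis on $P$. Each cut is judged against
a product of only $O(\log t)$ blocks, which is why a constant cost per block
leads to a polynomial bound.

\subsection{Truncated SVDs and HMMs}

There are two more obvious ways to reduce the dimension. One is to fit a small
HMM. The other is to keep the canonical variates with $\sigma_{s,j}>\theta$, for
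a threshold $\theta<1$, and to use the exact $K_s$ with $M_s=\Sigma_s^{-1}$ in
(\ref{eq:model}). Call this the \emph{truncated model} $P^\theta$. Neither
achieves Corollary \ref{cor:power}.

\begin{theorem}\label{thm:lower}
For each $\alpha>1$ there are $C,c>0$ such that, for all large $t$, the
distributions with $B\le7$ and $\sigma_{s,j}\le Cj^{-\alpha}$ include the
following.
\begin{enumerate}
\item[(a)] One for which every truncated model with L1 error below $c$ has
dimension at least $e^{ct}$.
\item[(b)] One for which every HMM with L1 error below $c$ has at least
$\exp(c\,t^{1/(4\alpha)})$ states, even if its parameters depend on the position.
\item[(c)] For each $m$, one for which every model of dimension $m$ has L1 error
at least $c\,m^{1/2-\alpha}$.
\end{enumerate}
\end{theorem}

The proof is in the appendix. Part (c) shows that the exponent of $\epsilon$ in
Corollary \ref{cor:power} is optimal for these $\alpha$. In part (a), weak long
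range correlations are carried past a small Markov chain. Every small threshold,
until nearly everything is retained, keeps only part of that chain's spectrum
for one of those correlations. The part that is kept grows exponentially.

\section{Prior work and conclusion}

Kulesza, Rao and Singh \cite{krs} showed that spectral learning below the true
rank can be badly wrong even when the omitted singular values are small. Positive
results in terms of omitted singular values were then given for weighted squared
loss \cite{kjs} and for the $\ell_2$ norm of weighted automata \cite{bpp}. For
tensors, successive SVD truncations are nearly optimal in $\ell_2$
\cite{vc,oseledets,grasedyck}, and the use of orthogonal projections in Theorem
\ref{thm:moment} follows that work. Converting an $\ell_2$ bound to L1 can cost
a factor exponential in $t$, even after weighting by word frequencies.

The closest L1 result we know is that of Guth Jarkovsk\'y, Moln\'ar, Schuch and
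Cirac \cite{gj}, stated for quantum states. We take from them the idea of
merging cuts along a binary tree. They assume no bound on the likelihood ratio,
but lose a factor $2m+1$ at each level, and $(2m+1)^{\log_2t+1}$ in all. To beat
this factor the error at a single cut must decay like $m^{-\Omega(\log t)}$, so
no fixed power law is covered. Our weights make the loss per level independent
of $m$.

Liu and Moitra \cite{lm} learn distributions of low rank from conditional
queries. They control compounding errors by solving a convex program after every
word, so their model is not a matrix product. Lemma \ref{lem:sample} resembles
their use of subsampled futures. Separations between signed and nonnegative
matrix products are known \cite{glasser}. Theorem \ref{thm:lower}(b) adapts the
disjointness argument of \cite{razborov,bfps} to show that one survives under
our hypotheses.

Several limits remain. Our bounds are polynomial in $t$ for fixed $B$ and
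$\kappa$, but only quasi-polynomial if these grow polynomially with $t$. The
exponents are large. We do not know whether decay of the spectrum alone gives
polynomial dimension, and we give no test for $B$ or $\tau$. Finally, the
estimator takes its features as given. Some such help appears necessary, since
noisy parities have $B\le2$ and rank two at every cut, and are believed hard to
learn \cite{mr}.

Within these limits, the reduced model of \cite{fru} does not need a small hidden
state behind it. A decaying spectrum is enough, once $\Sigma^{-1}$ is replaced by
the regressions (\ref{eq:M}).

\section*{Appendix: supplemental material}

{\bf Proof of Lemma \ref{lem:sample}:}
We use the following form of $\ell_1$ sampling \cite{ddhkm,cp}. Given a matrix
$V$ with $m$ rows, one can find in polynomial time a matrix $W$ with
$\poly(m,1/\omega',\log(1/\delta'))$ columns such that, with probability
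$1-\delta'$, $\|\xi^\top W\|_1$ is within a factor $e^{\pm\omega'}$ of
$\|\xi^\top V\|_1$ for all $\xi$. Take $\omega'=\omega/(2n)$ and
$\delta'=\delta/n$.

Set $W_n=b$. For $s=n,\ldots,1$, form
$V_s=[\,C_s(1)W_s\;\cdots\;C_s(v)W_s\,]$ and compress it to $W_{s-1}$. To sample,
start from $\xi_0=a$. Choose $z_s=x$ with probability
$\|\xi_{s-1}^\top C_s(x)W_s\|_1/\|\xi_{s-1}^\top V_s\|_1$, and put
$\xi_s^\top=\xi_{s-1}^\top C_s(z_s)$. If $\xi_s^\top W_s=0$, then $F$ vanishes
on every continuation, and that prefix is never chosen. The product of the
probabilities telescopes, so $q(z)$ is within $e^{\pm\omega/2}$ of
$|F(z)|/\|a^\top W_0\|_1$. Summing over $z$ shows that this denominator is within
$e^{\pm\omega/2}$ of $\|F\|_1$.
\hfill$\Box$

\medskip
{\bf Proof of Lemma \ref{lem:est}:}
Estimate every entry by a median of means. By Chebyshev's and Hoeffding's
inequalities, the mean of a random array $\Xi$ with $n$ entries is then found to
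Frobenius error $\zeta$, with probability $1-\delta'$, from
$O((1+\zeta^{-2}E\|\Xi\|_F^2)\log(2n/\delta'))$ draws.

At a leaf, the functions $p_sy_{s,k}$ are orthonormal in $\|\cdot\|_{p_s}$. The
third moments are the coefficients of the projection of $K_s$ on their span,
and that projection is within $\tau$ of $K_s$. By (\ref{eq:B}) the array being
averaged has second moment at most $B^2\kappa^2m^2D$. Take $\zeta=\eta$.

At a merge, (\ref{eq:Kbound}) gives
$\|[\hK_J]_{ij}\|_1\le\kappa B+1\le2\kappa B$. The last term of (\ref{eq:mu})
then gives $\|Z_J(z)\|_F\le A\equiv16m^3\kappa B$ for all $z$. So
$\|X\|_F,\|Y\|_F\le A$. Also $E\|\phi_a\|^2\|\psi_b\|^2\le B\kappa^2m^2$. Hence
all three arrays being averaged have second moment at most $A^6$, and
$\|H\|_F\le A^3$. The batch is independent of $Z_L$ and $Z_R$.

Estimate each of the three means to accuracy
$\zeta=\eta\gamma^3/(10A^5)\le\gamma/2$. The exact regularized inverses have
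norm at most $1/\gamma$. The estimated ones have norm at most $2/\gamma$, and
differ from the exact ones by at most $2\zeta/\gamma^2$. Replacing one factor of
(\ref{eq:M}) at a time gives $\|M_c-M^*\|_F\le10A^3\zeta/\gamma^3$. Therefore
$\|X(M_c-M^*)Y\|_F\le\eta$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:lower}(a):}
Word $s$ carries a vector $z_s\in\{\pm1\}^2$. The first and last words also carry
$\xi,\xi'\in\{\pm1\}^t$. Let $\chi_0=1,\chi_1,\ldots,\chi_k$ be the characters of
$\{\pm1\}^t$, so $k=2^t-1$. Put $\rho=3/4$, $a_0=1$, and
$a_i=(1-1/\alpha)(i+4\alpha)^{-\alpha}$ for $i\ge1$. Then
$\sum_{i\ge1}a_i\le1$, and $a_{i+1}\ge e^{-1/4}a_i\ge\rho a_i$ for $i\ge1$. With
respect to the uniform law, let $P$ have density
\[
\Big(\sum_{i=0}^ka_i\chi_i(\xi)\chi_i(\xi')\Big)\prod_{s<t}G(z_s,z_{s+1}),
\qquad
G(z,z')=\sum_{S\subseteq\{1,2\}}\rho^{|S|}z^Sz'^S,
\]
where $z^S$ is the product of the coordinates in $S$. The ratio $\lambda_s$ is
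the first factor times $G(z_s,z_{s+1})$, so $B\le2(7/4)^2<7$. The canonical pairs
are $\chi_i(\xi)z_s^S$ and $\chi_i(\xi')z_{s+1}^S$. Their correlations
$a_i\rho^{|S|}$ have the required decay.

For $1<s<t$, the entry of $K_s(z)$ in row $(i,S)$ and column $(i',S')$ is
$\frac141\{i=i'\}\,a_i\rho^{|S|+|S'|}z^Sz^{S'}$. The entries of $K_1$ are
$2^{-t-2}a_i\rho^{|S|}\chi_i(\xi)z^S$, and similarly for $K_t$. Multiplying out,
$P^\theta$ has density
\[
\sum_ia_i\chi_i(\xi)\chi_i(\xi')\prod_{s<t}G_i(z_s,z_{s+1}),
\qquad
G_i(z,z')=\sum_{S:\;a_i\rho^{|S|}>\theta}\rho^{|S|}z^Sz'^S .
\]
If $\theta\ge a_1\rho$, then $G_1$ is constant. Testing against
$\chi_1(\xi)\chi_1(\xi')z_1^{\{1\}}z_2^{\{1\}}$ shows that the error is at least
$a_1\rho$. If $\theta<a_k\rho$, the dimension is at least $k$.

Otherwise take the largest $i$ with $a_i\rho>\theta$. Then $1\le i<k$ and
$a_i\rho^2\le a_{i+1}\rho\le\theta$. So $G_i$ omits exactly the term
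$S=\{1,2\}$, and each of its rows takes the values $5/2,\,1,\,1,\,-1/2$. Their
mean absolute value is $5/4$. Testing against $\chi_i(\xi)\chi_i(\xi')$ times the
sign of $\prod_sG_i$ gives
\[
\|P^\theta\|_1\ge a_i(5/4)^{t-1}\ge\theta\,(5/4)^{t-1}.
\]
An error below $1$ thus forces $\theta\le2(4/5)^{t-1}$. Exponentially many of
the $a_i$ exceed this threshold, and each adds to the dimension.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:lower}(b):}
Let $a,b$ range over the $\ell$-subsets of a set of size $\ell^2$. Write $E$ for
the uniform average, and $E_0$, $E_1$ for the averages over pairs with
$|a\cap b|=0$ and $|a\cap b|=1$. Razborov's lemma \cite{razborov} gives a
constant $c_1\in(0,1]$ such that, for large $\ell$ and all $F,G$ with values in
$[0,1]$,
\begin{equation}\label{eq:razborov}
E_1[F(a)G(b)]\ge c_1E_0[F(a)G(b)]-2^{-c_1\ell}.
\end{equation}
The lemma is stated for indicator functions and a ground set of size $4\ell-1$.
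Averaging over level sets, and over subsets of that size, gives
(\ref{eq:razborov}).

The variable $|a\cap b|$ has mean $1$ and variance $(\ell-1)/(\ell+1)$. It tends
to a Poisson variable, so for large $\ell$ it takes each of the values $0$ and
$1$ with probability at least $1/3$. Put
\[
W(a,b)=\frac{\ell+1}{\ell-1}\,(|a\cap b|-1)^2 .
\]
Its rows and columns have mean $1$, its entries are at most $\ell^2$, and its
rank is at most $\ell^4$.

Take $\ell=\lfloor\lfloor t/2\rfloor^{1/(4\alpha)}\rfloor$ and
$p=\ell^{-4\alpha}$. A word is a bit together with an $\ell$-subset. The sequence
consists of $\lfloor t/2\rfloor$ independent pairs of words, followed by a
constant word if $t$ is odd. A pair has density $2(1-p)$ when its bits agree and
$2pW(a,b)$ when they differ. Single words are uniform, so $B\le2$. Inside a pair,
$\lambda_s$ is a kernel of rank two plus a kernel of norm $p$ and rank at most
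$2\ell^4$. Hence $\sigma_{s,j}\le3^\alpha j^{-\alpha}$.

Suppose an HMM with $n$ states has L1 error at most $\epsilon=c_1/200$. Let
$Q(a,b)$ be the density, under the HMM, of the event that there is a pair with
differing bits and that the first such pair carries $(a,b)$. Under $P$ this
density is $\beta W$ for some $\beta\in[1/2,1]$. So $E|Q-\beta W|\le\epsilon$.
Splitting by the position of the pair, its bits, and the hidden state writes
\[
Q=\sum_{k\le nt}w_kF_k(a)G_k(b),\qquad w_k,F_k,G_k\ge0,\quad EF_k=EG_k=1 .
\]
Delete the terms with $w_k<\epsilon/(nt)$. Also set to zero the rows and columns
on which $Q$ has mean above $2$. Those rows carry mass at most $2\epsilon$, and
so do those columns. The result $Q'$ has $E|Q'-\beta W|\le6\epsilon$. On what
remains $w_kF_k\le2$ and $w_kG_k\le2$. So each term is a product of two
$[0,1]$-valued functions with a coefficient at most $4nt/\epsilon$. Summing
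(\ref{eq:razborov}) over the terms,
\[
18\epsilon\ge E_1Q'\ge c_1\big(\tfrac12-18\epsilon\big)
-\frac{4(nt)^2}{\epsilon}\,2^{-c_1\ell}.
\]
Hence $nt=\Omega(2^{c_1\ell/2})$.
\hfill$\Box$

\medskip
{\bf Proof of Theorem \ref{thm:lower}(c):}
A list of $K$ real polynomials of degree $g$ in $V\le K$ variables has at most
$(8egK/V)^V$ sign patterns \cite{pr}. So $n\times n$ matrices of rank at most
$r\le n/2$ have at most $(8en/r)^{2rn}$ patterns. This is at most $e^{n^2/16}$
when $r\le c_0n$, for a small constant $c_0$. A random sign matrix agrees with a
fixed pattern in more than $3/4$ of its entries with probability at most
$e^{-n^2/8}$, and it has norm $O(\sqrt n)$ with high probability. So for large
$n$ there is a sign matrix $S$ of norm $O(\sqrt n)$ whose signs differ, in at
least a quarter of the entries, from those of every matrix of rank at most
$c_0n$.

Take $n=O(m)$ with $c_0n\ge m+1$. Give the first two words $2n$ values each, with
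density
\[
1+n^{1/2-\alpha}\begin{pmatrix}S&-S\\-S&S\end{pmatrix},
\]
and let the other words be constant. Then $B\le2$. Apart from $\sigma_{1,1}=1$,
the first cut has at most $n$ nonzero canonical correlations, each
$O(n^{-\alpha})$. For any model of dimension $m$, the density minus $1$ has rank
at most $m+1$ at this cut. It is therefore wrong by at least $n^{1/2-\alpha}$ in
a quarter of the entries, and the L1 error is at least $n^{1/2-\alpha}/4$.
\hfill$\Box$

\end{document}
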